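# Minimax rates for clustering longitudinal profiles with uncorrelated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Qu (2018) cluster $n$ smooth profiles, each measured about $r$ times, under the condition that the errors are uncorrelated with a common variance. They prove the rate of smoothing each subject alone, whereas an oracle that knows the subgroups can pool subjects. We determine how much of this gap can be closed under the same error condition. We assume $q\ge2$ derivatives, well-spread visit times, and subgroups of comparable size at $L_2$ distance at least $b$. If $b=O(r^{-q/(2q+1)})$, then in the worst case no method clusters consistently or improves the rate $r^{-2q/(2q+1)}$, however large $n$ is. If $b$ is of larger order, and below a fixed constant, the minimax rate in probability for the subgroup curves is
$$(nr)^{-2q/(2q+1)}+(rb)^{-(2q+1)/(q+1)}.$$
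For known $b$ and model constants, it is attained by K-means followed by a convex relabeling step. When $n\gg rb^2$, it is not attained by averaging spline fits, even if each subject is assigned to the nearest true curve. Both main lower bounds use errors that are uncorrelated but dependent across subjects. For $b\le r^{-1/(q+2)}$ they also hold for pairwise independent binary responses.

**Keywords and phrases:** B-spline, longitudinal data, minimax lower bound, subgroup analysis, uncorrelated errors.

## 1. Introduction

One purpose of clustering longitudinal data is to pool subjects, so that a shared trajectory is estimated more accurately than any single profile allows. The subjects need not be independent. Product categories may be sold in one market, and genes may be measured on the same arrays. It is therefore useful to know what pooling achieves under second-moment conditions alone. When the subgroups are known, such conditions cost nothing, because the mean squared error of a linear smoother involves only two moments of the errors.

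For unknown subgroups, [1] applies K-means to spline coefficients, and Zhu and Qu [15] combine splines with concave pairwise fusion [10]. The stated error condition of [15], its (C2), requires only uncorrelated errors with mean zero and common variance, although its informal discussion speaks of independence. With $r$ measurements per subject and a fixed number $n$ of subjects, its Theorem 3.2 gives at best the squared error $r^{-2q/(2q+1)}$. Its Lemma 3.2 gives $(nr)^{-2q/(2q+1)}$ for the oracle.

Pooled rates are known under stronger assumptions. The panel methods of [3] and [14] classify every subject correctly under mixing and tail conditions. For scalar group means, [6] tolerates some misclassification when the errors are sub-exponential and independent over time. For independent vectors, optimal clustering error is studied in [9, 11] under Gaussian or sub-Gaussian noise, and in [7] under heavy tails in bounded dimension. Optimal separation under bounded covariance is obtained in [5]. The deterministic analysis of [2] needs no independence and gives upper bounds. However, none of these results identifies the best possible accuracy under (C2).

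In this paper, we identify it up to constants. There are two main findings, which to our knowledge are new. First, clustering requires a separation of larger order than the single-subject error $r^{-q/(2q+1)}$, and additional subjects do not lower this threshold. At the threshold, the rate of [15] is optimal for every $n$. Second, above the threshold the benefit of pooling stops at $(rb)^{-(2q+1)/(q+1)}$. We reach this limit by letting the smoothness of the group curves influence the labels of doubtful subjects. We also give the rates for memberships and individual profiles, whose additional terms are of the Chebyshev type familiar from heavy-tailed clustering.

Several tools are borrowed. Our analysis of K-means alternates between label and center errors, as in [2, 9]. The bound on the influence of a small subset is the resilience argument of [12], and the binary construction uses the sine transform of [8].

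Section 2 describes the model. Section 3 presents the estimator and the theorems, and Section 4 constructs the least favorable examples. Section 5 discusses limitations. The proofs are in the appendix.

## 2. A subgroup model for longitudinal data

Subject $i$ is observed at fixed times $x_{ij}\in[0,1]$, with responses
$$y_{ij}=f_{z_i}(x_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,n_i. \tag{2.1}$$
The number of subgroups $K$, the curves $f_1,\dots,f_K$ and the labels $z_i$ are unknown. Let $\mathcal G_k=\{i:z_i=k\}$ and $r=\min_i n_i$, which is $n_0$ in [15]. We write $\|\cdot\|$ for the norm of $L_2[0,1]$, $b$ for a lower bound on the distances between curves, and $\gamma$ for a lower bound on the group proportions.

A procedure returns labels $\hat z_i$, individual curves $\hat g_i$, and a finite set of group curves. We consider three losses:

- $L_{\rm mem}$, the proportion of wrong labels, minimized over relabelings;
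- $L_{\rm sub}=n^{-1}\sum_i\|\hat g_i-f_{z_i}\|^2$;
- $L_{\rm grp}$, the squared Hausdorff distance between the estimated and true sets of group curves.

The results are expressed through
$$b_*=r^{-\frac q{2q+1}},\qquad \rho=\frac1{rb^{2+1/q}},\qquad \psi_0=(nr)^{-\frac{2q}{2q+1}},\qquad \psi_1=(rb)^{-\frac{2q+1}{q+1}}.$$
Here $\psi_0$ is the oracle rate, and $\rho=(b_*/b)^{2+1/q}$. For $b_*\le b\le1$, direct calculation gives
$$(rb)^{-q/(q+1)}\le b,\qquad \psi_1\le r^{-1}\le b^2,\qquad \psi_0\le b^2. \tag{2.2}$$

## 3. Methodology and theory

### 3.1. A clustering and relabeling approach

Let $\mathcal S_J$ be the space of splines of order $q$ on $J$ equal intervals. Let $P_{i,J}\mathbf y_i\in\mathcal S_J$ be the least squares fit to the data of subject $i$.

A few misassigned subjects can introduce a common oscillation into a cluster average. The true curve has little high-frequency content, so we adjust the labels to reduce that content and charge for each adjustment. Below, $\eta=\gamma/200$, and $C_0,C_1$ are sufficiently large constants.

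**Algorithm 1.**

1. Put $J_0=\lceil C_0b^{-1/q}\rceil$ and $W_i=P_{i,J_0}\mathbf y_i$. Let $\hat K$ be the smallest number of clusters for which the optimal K-means cost $n^{-1}\sum_i\|W_i-\hat c_{\hat z_i}\|^2$ is at most $9\eta^2b^2$. Keep the corresponding labels $\hat z_i$.
2. Put $J_1=\lceil(rb)^{1/(q+1)}\rceil$ and $J_2=\lceil(\psi_0+\psi_1)^{-1/(2q)}\rceil$. Let $\Pi$ be the orthogonal projection onto $\mathcal S_{J_1}$, and define
$$F_i=P_{i,J_2}\mathbf y_i,\qquad H(w)=\frac1n\sum_iw_i(I-\Pi)F_i.$$
3. For each cluster $k$, put $\hat w_i=1\{\hat z_i=k\}$ and solve the convex problem
$$\tilde w\in\arg\min_{w\in[0,1]^n}\ \|H(w)\|^2+\frac\lambda n\sum_i|w_i-\hat w_i|,\qquad \lambda=C_1bJ_1^{-q}. \tag{3.1}$$
4. With $\hat p_k=n^{-1}\sum_i\hat w_i$, return
$$\hat f_k=\frac1{\hat p_k}\Big\{\frac1n\sum_i\hat w_i\Pi F_i+H(\tilde w)\Big\},\qquad \hat g_i=\hat f_{\hat z_i}.$$

### 3.2. Asymptotic properties

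Fix an integer $q\ge2$, positive constants $R,\sigma,c_1,c_2$, and $\gamma\in(0,1/4]$. We use the following conditions.

(A1). For every subject $i$ and every interval $I\subset[0,1]$ with $|I|\ge r^{-2/3}$,
$$c_1r|I|\le\#\{j:x_{ij}\in I\}\le c_2r|I|.$$

(A2). The vector of all errors has mean zero and covariance matrix $\sigma^2I$.

(A3). Each $f_k\in C^q[0,1]$ satisfies $\max_{0\le l\le q}\|f_k^{(l)}\|_\infty\le R$, and $\|f_k-f_{k'}\|\ge b$ for $k\ne k'$.

(A4). Each subgroup satisfies $|\mathcal G_k|\ge\gamma n$.

Condition (A2) is (C2) of [15]. Condition (A1) replaces the design density condition of that paper. It covers equally spaced visits, and it permits different times and comparable numbers of visits across subjects.

For a given design satisfying (A1), let $\mathcal P(b)$ be the class of models satisfying (A2)–(A4). **Throughout, $n\ge16$, $r\ge r_0$ and $0<b\le b_0$.** The constants $r_0$, $b_0\le1$, $c$ and $C$ are positive and depend only on $q,R,\sigma,c_1,c_2,\gamma$.

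**Theorem 3.1.** *Let $\bar b=\max(b,b_*)$. For every procedure and each of the events*
$$\{L_{\rm mem}\ge1/8\},\qquad\{L_{\rm sub}\ge\bar b^2/8\},\qquad\{L_{\rm grp}\ge\bar b^2/8\},$$
*there is a model in $\mathcal P(b)$ under which the event has probability at least $c\min(1,\rho)$.*

The bound does not involve $n$. At separations of order $b_*$, the rate of [15] therefore cannot be improved by any method or any number of subjects. The bound for $L_{\rm sub}$ also holds, with another constant, in the empirical norm used in [15].

**Theorem 3.2.** *If $b\ge b_*$, every procedure satisfies*
$$\sup_{\mathcal P(b)}P\{L_{\rm grp}\ge c(\psi_0+\psi_1)\}\ge c,\qquad \sup_{\mathcal P(b)}P\{L_{\rm sub}\ge c\psi_0\}\ge c,$$
*and*
$$\min\Big[\sup_{\mathcal P(b)}P\Big\{L_{\rm mem}\ge\frac c{rb^2}\Big\},\ \sup_{\mathcal P(b)}P\Big\{L_{\rm sub}\ge\frac cr\Big\}\Big]\ge c\min\Big(1,\frac n{rb^2}\Big). \tag{3.2}$$

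Both theorems hold even if $K=2$ is known. They also survive several restrictions on the errors.

**Proposition 3.1.**

*(i) Theorems 3.1 and 3.2 hold with the added condition $E\varepsilon_{ij}^4\le C$.*

*(ii) Replace (A2) by the condition that the $y_{ij}$ are pairwise independent, take values in $\{-\sigma,\sigma\}$, and have means $f_{z_i}(x_{ij})$. Then Theorem 3.1 holds, and Theorem 3.2 holds for $b_*\le b\le r^{-1/(q+2)}$.*

*(iii) Inequality (3.2) holds with the added condition that subjects are independent.*

These lower bounds are proved in Appendix A.2. The matching upper bounds require only a bounded covariance matrix. They thus cover the binary model above, as well as AR(1) errors with a fixed correlation.

**Theorem 3.3.** *Let $b\ge b_*$, and weaken the covariance condition in (A2) to $\operatorname{Cov}(\boldsymbol\varepsilon)\preceq\sigma^2I$. For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, with probability at least $1-\delta-C\rho$, Algorithm 1 gives $\hat K=K$ and*
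$$L_{\rm grp}\le C_\delta(\psi_0+\psi_1),\qquad L_{\rm sub}\le C_\delta(\psi_0+r^{-1}),\qquad L_{\rm mem}\le\frac{C_\delta}{rb^2}.$$
*Moreover, $P(L_{\rm mem}>0)\le C\{\rho+n/(rb^2)\}$.*

We call $a$ the minimax rate if some procedure has loss $O_p(a)$ uniformly over $\mathcal P(b)$, while every procedure has loss at least a constant multiple of $a$ with worst-case probability bounded away from zero.

**Corollary 3.1.** *Let $r\to\infty$, with $n$ and $b$ allowed to vary. The minimax rates over $\mathcal P(b)$ are as follows.*

| Regime | $L_{\rm mem}$ | $L_{\rm sub}$ | $L_{\rm grp}$ |
|---|---|---|---|
| $b=O(b_*)$ | $1$ | $r^{-2q/(2q+1)}$ | $r^{-2q/(2q+1)}$ |
| $b/b_*\to\infty$, $rb^2=O(n)$ | $1/(rb^2)$ | $\psi_0+r^{-1}$ | $\psi_0+\psi_1$ |
| $b/b_*\to\infty$, $n=o(rb^2)$ | exact recovery | $\psi_0$ | $\psi_0$ |

*Exact recovery with probability tending to one, uniformly over $\mathcal P(b)$, is possible if and only if the conditions of the last row hold.*

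The transition at $b_*$ is abrupt. For $n\ge r^{1/(2q)}$, both curve losses fall from $r^{-2q/(2q+1)}$ to $O_p(r^{-1})$ as soon as $b/b_*$ diverges, however slowly.

For fixed $b$, the group curves can be estimated at the oracle rate exactly when $n=O(r^{1+1/(2q(q+1))})$. For example, if $q=3$, the rate $r^{-6/7}$ of [15] can be improved to $r^{-1}$ for individual curves and to $r^{-7/4}$ for group curves, and no number of subjects gives more. Theorem 3.3 and Corollary 3.1 are proved in Appendix A.3.

The last result shows that accurate centers cannot replace the relabeling step.

**Proposition 3.2.** *Let $b\ge b_*$. Assign each subject to the true curve with the smallest residual sum of squares. Estimate each group curve by averaging the fits $P_{i,J}\mathbf y_i$ assigned to it, with any data-dependent $J\le r^{2/3}/(2q)$. Under some model in $\mathcal P(b)$,*
$$P\{L_{\rm grp}\ge c(rb)^{-4q/(2q+1)}\}\ge c.$$

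Since $4q/(2q+1)<(2q+1)/(q+1)$, this loss is of larger order than $\psi_0+\psi_1$ when $n/(rb^2)\to\infty$ and $r\to\infty$. The proof is in Appendix A.4.

## 4. Two least favorable examples

Fix a smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. Given an integer $m$, a height $t$ and signs $\omega\in\{-1,1\}^m$, put
$$\phi_l(x)=\phi(mx-l+1),\qquad g_\omega=t\sum_{l=1}^m\omega_l\phi_l.$$
Then $\|\phi_l\|^2\ge1/(2m)$. There is a constant $c_0$ such that $t\le c_0m^{-q}$ bounds $g_\omega$ and its first $q$ derivatives by $R/4$.

Both examples have two groups, labeled $\pm1$, and a configuration $\theta=(z,\omega)$ of independent uniform signs. Each produces data that a second configuration $\theta'$ explains equally well. Lemma A.2 then converts the residuals into errors satisfying (A2) exactly.

### 4.1. Case 1: A second clustering in the errors

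Take $t=b$, $m=\lfloor(c_0/b)^{1/q}\rfloor$ and group curves $\pm g_\omega$. Let $\theta'=(z',\omega')$ be an independent copy of $\theta$, and set
$$y_{ij}=z_ig_\omega(x_{ij})+z_i'g_{\omega'}(x_{ij}). \tag{4.1}$$
Either summand could be the signal. The other is a common factor with random loadings, and the norm of its covariance matrix does not grow with $n$.

### 4.2. Case 2: Ambiguous subjects with a common bump

For a small constant $\kappa$ and an integer $1\le m\le(rb)^{1/(q+1)}$, take
$$\alpha=\frac\kappa{rb^2},\qquad t=\frac{\kappa^2m}{rb},$$
and group curves $\pm(b+g_\omega)$. Independently of $\theta$ and of each other, draw Bernoulli$(\alpha)$ variables $s_1,\dots,s_n$ and a uniform index $\ell\in\{1,\dots,m\}$. With $u=t\omega_\ell\phi_\ell$ and $v=b+g_\omega-u$, set
$$y_{ij}=z_i\Big\{\frac{1-s_i}{1-\alpha}\,v(x_{ij})+\frac{s_i}\alpha\,u(x_{ij})\Big\}. \tag{4.2}$$
The bump $u$ appears only in subjects with $s_i=1$, and these subjects show nothing else. Let $\theta'$ be obtained by reversing their labels and the sign $\omega_\ell$. This leaves the data unchanged.

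Randomizing $\ell$ spreads the error variance over $m$ locations, which permits a squared error of order $m/(rb)^2$. Smoothness limits $m$ to order $(rb)^{1/(q+1)}$, and this gives $\psi_1$.

## 5. Discussion

Under uncorrelated errors, unknown memberships impose a separation threshold and a limit on pooling, neither of which depends on the number of subjects. Any extension of [15] that passes these limits must assume more than (C2).

The results have several limitations. The constructions behind the threshold and $\psi_1$ use dependence between subjects, and we do not claim these two bounds for independent subjects. The rates are in probability, as in [15], and need not hold in expectation. Algorithm 1 uses an exact K-means solution and is tuned with $b$ and the model constants. We leave open adaptation to these quantities, and the rate for the group curves with binary responses when $b\gg r^{-1/(q+2)}$.

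## Appendix A: Proofs

### A.1. Two lemmas

**Lemma A.1.** *Let $J\le r^{2/3}/(2q)$. If $f$ satisfies the smoothness bound in (A3), its noiseless fit satisfies $\|P_{i,J}f-f\|\le CJ^{-q}$. If the errors have mean zero and covariance at most $\sigma^2I$, then for nonrandom $h_i\in L_2[0,1]$,*
$$E\Big(\sum_i\langle P_{i,J}\boldsymbol\varepsilon_i,h_i\rangle\Big)^2\le\frac Cr\sum_i\|h_i\|^2. \tag{A.1}$$

*Proof.* Let $s\in\mathcal S_J$. Divide a knot interval $I$ into $2q$ equal pieces. By (A1), each contains at least $cr/J$ visits of subject $i$. In every second piece, choose the visit that minimizes $s^2$. Lagrange interpolation at these $q$ separated points gives
$$\sup_Is^2\le C\frac Jr\sum_{x_{ij}\in I}s(x_{ij})^2.$$
Hence $\|s\|^2\le Cr^{-1}\sum_js(x_{ij})^2$. Least squares fitting does not increase the Euclidean norm, so $P_{i,J}:\mathbb R^{n_i}\to L_2$ has norm at most $Cr^{-1/2}$. Passing to the adjoint gives (A.1).

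By [4, Chapter XII], some $s\in\mathcal S_J$ has $\|f-s\|_\infty\le CJ^{-q}$. The first claim follows from $P_{i,J}s=s$ and $n_i\le c_2r$. □

Call a configuration *admissible* if it satisfies (A3) and (A4).

**Lemma A.2.** *Let $(\theta,\theta',Y)$ take finitely many values and have the same law as $(\theta',\theta,Y)$. Let $\mathbf f_\theta$ be the mean vector in (2.1). Suppose that, given $\theta$, the residual $Y-\mathbf f_\theta$ has mean zero and covariance $\Sigma_\theta\preceq\sigma^2I/(16p)$, where $0<p\le1/2$. For a pseudometric $d$ and $\Delta>0$, let $\mathcal E$ be the event that $\theta,\theta'$ are admissible and $d(\theta,\theta')\ge\Delta$.*

*Then every estimator satisfies*
$$\sup_{\mathcal P(b)}P\{d(\hat\theta,\theta)\ge\Delta/2\}\ge\frac p2P(\mathcal E).$$
*If always $\|Y\|_\infty\le\sigma$ and $\|\mathbf f_\theta\|_\infty\le\sigma/2$, the same holds for the binary model of Proposition 3.1(ii).*

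*Proof.* Given $\theta$, draw the errors from the conditional law of $Y-\mathbf f_\theta$ with probability $p$. Otherwise draw them from
$$N\{0,(\sigma^2I-p\Sigma_\theta)/(1-p)\}.$$
This mixture satisfies (A2). The supremum is therefore at least $pP\{\mathcal E,\ d(\hat\theta(Y),\theta)\ge\Delta/2\}$. On $\mathcal E$, the estimate is at distance at least $\Delta/2$ from $\theta$ or from $\theta'$. By symmetry these two events are equally likely, which proves the first claim.

For the binary model, put
$$\Lambda=\frac{2\pi p}{(1-p)\sigma^2}\Sigma_\theta,\qquad\text{so that}\qquad\|\Lambda\|_{\rm op}\le\pi/4.$$
The operator norm is submultiplicative under entrywise products. Hence the entrywise sine of $\Lambda$ has norm at most $\sinh(\pi/4)<1$, and its diagonal is nonnegative. The matrix $\Gamma$ with unit diagonal and off-diagonal entries $-\sin\Lambda_{aa'}$ is thus positive definite.

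Replace the Gaussian component above by $(\sigma/2)\operatorname{sign}(G)$, where $G\sim N(0,\Gamma)$. Its off-diagonal covariances are
$$\frac{\sigma^2}{2\pi}\arcsin\Gamma_{aa'}=-\frac p{1-p}(\Sigma_\theta)_{aa'}.$$
The resulting responses are uncorrelated, have mean $\mathbf f_\theta$, and lie in $[-\sigma,\sigma]$. Round them independently to $\pm\sigma$, preserving conditional means. They remain uncorrelated, and two uncorrelated binary variables are independent. The rounding does not depend on $\theta$, so the symmetry argument still applies. □

### A.2. Proofs of Theorems 3.1–3.2 and Proposition 3.1

For $m\le r^{2/3}$ and any array $(w_{ij})$, condition (A1) and the Cauchy–Schwarz inequality give
$$\sum_{i,l}\Big(\sum_jw_{ij}\phi_l(x_{ij})\Big)^2\le\frac{c_2r}m\sum_{i,j}w_{ij}^2. \tag{A.2}$$
By Chebyshev's inequality, a sum of $k$ independent uniform signs exceeds $k/2$ in absolute value with probability at most $4/k$.

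*Proof of Theorem 3.1.* Since $\mathcal P(\bar b)\subset\mathcal P(b)$, we may assume $b\ge b_*$. Use Case 1. For suitable $b_0$ and $r_0$, we have $8\le m\le r^{2/3}/2$. The curves $\pm g_\omega$ satisfy (A3).

Given $\theta$, the residual in (4.1) is $z_i'g_{\omega'}(x_{ij})$. The variables $z_i'\omega_l'$ are centered and orthonormal, so (A.2) gives
$$\|\Sigma_\theta\|_{\rm op}\le c_2rb^2/m\le C/\rho.$$
Lemma A.2 therefore applies with $p=c\rho$.

With probability at least $1/4$, the sums $\sum z_i$, $\sum z_i'$ and $\sum z_iz_i'$ are all at most $n/2$ in absolute value. Independently, $|\sum\omega_l\omega_l'|\le m/2$ with probability at least $1/2$. On the intersection, both configurations are admissible, their membership distance is at least $1/4$, and $\|g_\omega\pm g_{\omega'}\|^2\ge b^2/2$ for both signs. Apply Lemma A.2 to the pseudometrics $L_{\rm mem}$, $L_{\rm sub}^{1/2}$ and $L_{\rm grp}^{1/2}$.

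The same argument works in the empirical norm, because $\sum_j\phi_l(x_{ij})^2\ge c_1r/(2m)$. □

*Proof of Theorem 3.2.* Use Case 2. By (2.2),
$$\alpha\le\kappa,\qquad t\le\kappa^2\min(m^{-q},b),\qquad t/\alpha=\kappa mb.$$
Thus (A3) holds for small $\kappa$. The map $(z,\omega,s,\ell)\mapsto(z',\omega',s,\ell)$ is a measure-preserving involution. It fixes $v$, changes the sign of $u$, and fixes (4.2). This gives the symmetry required in Lemma A.2.

The residual is
$$z_i(s_i-\alpha)\Big\{\frac{u(x_{ij})}\alpha-\frac{v(x_{ij})}{1-\alpha}\Big\}. \tag{A.3}$$
Given $\theta$ and $\ell$, it is centered and independent across subjects. Averaging over $\ell$ and using (A.2) and $|v|\le2b$, we obtain
$$\|\Sigma_\theta\|_{\rm op}\le C\alpha\Big\{\frac{t^2}{\alpha^2}\frac r{m^2}+rb^2\Big\}\le C\kappa.$$
For small $\kappa$, Lemma A.2 applies with $p=1/2$. Given $s$, each of $z$ and $z'$ is uniform, so both configurations are admissible with probability at least $1/2$.

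The two sets of curves are at squared Hausdorff distance
$$\|2u\|^2\ge2t^2/m=2\kappa^4m/(rb)^2.$$
Taking $m=\lfloor(rb)^{1/(q+1)}\rfloor$ gives the lower bound $c\psi_1$.

For (3.2), take $m=1$ and let $S=\sum s_i$. We may assume $\alpha\le1/16$. The Paley–Zygmund and Chebyshev inequalities give
$$P(S>n\alpha/2)\ge\frac{\min(1,n\alpha)}8,\qquad P(S>n/2)\le\frac{16\alpha}n\le\frac{\min(1,n\alpha)}{16}.$$
When $n\alpha/2<S\le n/2$, the membership distance is at least $\alpha/2$, and the mean squared distance between individual curves is at least $\alpha b^2/2$. This proves (3.2).

The term $\psi_0$ follows from the usual argument [13, Chapter 2]. Fix balanced labels and independent Gaussian errors. Take curves $\pm(b_0+g_\omega)$, with $m=\lceil(nr)^{1/(2q+1)}\rceil$ and $t=\kappa m^{-q}$. The Varshamov–Gilbert bound supplies at least $2^{m/8}$ sign vectors that differ pairwise in at least $m/8$ places. The corresponding squared distances are at least $t^2/4\ge c\psi_0$ for both curve losses. The Kullback–Leibler divergences are at most $Cnrt^2\le C\kappa^2m$. For small $\kappa$, Fano's inequality completes the proof. □

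*Proof of Proposition 3.1.* (i) The Gaussian component in Lemma A.2 has variances at most $2\sigma^2$, and the residuals in Case 1 are bounded. The fourth moment of (A.3) is at most $C\alpha m^3b^4\le C$, since $m^3\le rb$.

(ii) For small $b_0$ and $\kappa$, all curves are bounded by $\sigma/2$. The data are bounded by $2b$ in Case 1, and by $\max(Cb,\kappa mb)$ in Case 2. If $b\le r^{-1/(q+2)}$, then $mb\le1$, so the binary part of Lemma A.2 applies. In the argument for $\psi_0$, independent binary responses satisfy the same divergence bound.

(iii) When $m=1$, the residual vectors of the subjects are independent given $\theta$, with covariances $\Sigma_i\preceq\sigma^2I$. Replace each independently, with probability $1/(2n)$, by a centered Gaussian vector of covariance $2n\sigma^2I-(2n-1)\Sigma_i$. Then (A2) holds and subjects are independent. No replacement occurs with probability at least $1/2$, so the proof of Lemma A.2 applies. □

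### A.3. Proofs of Theorem 3.3 and Corollary 3.1

*Proof of Theorem 3.3.* Since $q\ge2$, both $J_0$ and $J_2$ are at most $Cr^{1/2}$, so Lemma A.1 applies. Expected squared norms below are bounded by summing (A.1) over an orthonormal basis of the relevant spline space.

*Step 1: the labels.* Choose $C_0$ so that $\|EW_i-f_{z_i}\|\le\eta b$. Let $\mu_k$ be the average of $EW_i$ over $\mathcal G_k$, and write
$$W_i=\mu_{z_i}+d_i+\xi_i,\qquad \xi_i=W_i-EW_i.$$
Then $\|d_i\|\le2\eta b$ and $\sum_{i\in\mathcal G_k}d_i=0$. For $k\ne l$, we have $\|\mu_k-\mu_l\|\ge\|f_k-f_l\|/2\ge b/2$. Let $u_{kl}$ be the unit vector along $\mu_l-\mu_k$, and put
$$T=\frac1n\sum_i\|\xi_i\|^2,\qquad U=\frac1n\sum_i\sum_{l\ne z_i}\langle\xi_i,u_{z_il}\rangle^2,\qquad V=\sum_k\Big\|\frac1n\sum_{i\in\mathcal G_k}\xi_i\Big\|^2.$$
We have $ET\le C\rho b^2$, $EU\le C/r$ and $EV\le C\rho b^2/n$. Hence
$$\Omega=\{T\le\eta^2b^2,\ V\le b^2/(8n)\}$$
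has probability at least $1-C\rho$. We work on $\Omega$.

The true partition has cost at most $9\eta^2b^2$. Thus $\hat K\le K$ and
$$\frac1n\sum_i\|\hat c_{\hat z_i}-\mu_{z_i}\|^2\le36\eta^2b^2. \tag{A.4}$$
Each $\mu_k$ is therefore within $6\eta b/\sqrt\gamma\le b/32$ of a center. It follows that $\hat K=K$ and, after relabeling, $e=\max_k\|\hat c_k-\mu_k\|\le b/32$.

Let $D_i=\|\mu_{\hat z_i}-\mu_{z_i}\|$ and $A=n^{-1}\sum D_i^2$, and let $\nu$ be the proportion of wrong labels. Since $D_i\le2\|\hat c_{\hat z_i}-\mu_{z_i}\|$, (A.4) gives
$$\nu\le4A/b^2\le576\eta^2\le\gamma/2. \tag{A.5}$$
In particular, $\hat p_k\ge\gamma/2$.

Suppose $z_i=k$ and $\hat z_i=l\ne k$. Then $\|W_i-\hat c_l\|\le\|W_i-\hat c_k\|$. As $e+\|d_i\|\le D_i/8$, expanding the squares gives
$$\tfrac34D_i^2\le2\langle\xi_i,\hat c_l-\hat c_k\rangle\le2D_i|\langle\xi_i,u_{kl}\rangle|+4e\|\xi_i\|.$$
Divide by $D_i\ge b/2$, square and average to obtain
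$$A\le15U+230\eta^2e^2.$$

Each center is the mean of its cluster. Comparing that cluster with $\mathcal G_k$ gives
$$\tfrac\gamma2e\le\sqrt{\nu A}+2\eta b\nu+\sqrt{\nu T}+\sqrt V\le2\sqrt A+\sqrt V.$$
Thus $e^2\le32(A+V)/\gamma^2$. With $\eta=\gamma/200$, the two bounds imply $A\le30U+V$. Either $A=0$ or $A\ge b^2/(4n)\ge2V$, so
$$A\le60U,\qquad \nu\le240U/b^2. \tag{A.6}$$
Markov's inequality now gives both claims about $L_{\rm mem}$.

*Step 2: decomposition of the curve error.* Fix $k$, and put $w_i=1\{z_i=k\}$, $p_k=|\mathcal G_k|/n$ and $h=p_k(I-\Pi)f_k$. Spline approximation gives $\|(I-\Pi)f_l\|\le CJ_1^{-q}$ for all $l$. Write $F_i=f_{z_i}+\beta_i+\zeta_i$, where $\zeta_i$ is centered and $\|\beta_i\|\le CJ_2^{-q}$. Define
$$T'=\frac1n\sum_i\|\Pi\zeta_i\|^2,\qquad V'=\Big\|\frac1n\sum_iw_i\zeta_i\Big\|^2,\qquad Q=\frac1n\sum_i\langle h,\zeta_i\rangle^2.$$
Let $\lesssim$ hide constants that may depend on $\delta$. By (A.1), (A.6) and Markov's inequality, outside a further event of probability $\delta$, for all $k$,
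$$A\lesssim\frac1r,\quad \nu\lesssim\frac1{rb^2},\quad T'\lesssim\frac{J_1}r,\quad V'\lesssim\frac{J_2}{nr}\lesssim\psi_0,\quad Q\lesssim\frac{J_1^{-2q}}r.$$
Consequently,
$$\nu A+\nu T'\lesssim\frac{J_1}{(rb)^2}\lesssim\psi_1,\qquad \lambda\nu+\frac Q\lambda\lesssim\frac{J_1^{-q}}{rb}\le\psi_1. \tag{A.7}$$

The error satisfies
$$\hat p_k(\hat f_k-f_k)=\frac1n\sum_i\hat w_i\Pi(F_i-f_k)+\{H(\tilde w)-h\}+(p_k-\hat p_k)(I-\Pi)f_k.$$
The first term has norm at most
$$2\sqrt{\nu A}+CJ_2^{-q}+\sqrt{V'}+\sqrt{\nu T'}.$$
The third has squared norm at most $C\nu^2J_1^{-2q}\le C\lambda\nu$, because $J_1^{-q}\le b$. Both squared norms are $\lesssim\psi_0+\psi_1$.

*Step 3: the relabeled term.* Let $a=n^{-1}\sum|\tilde w_i-w_i|$. Comparing $\tilde w$ with $w$ in (3.1) gives
$$\|H(\tilde w)\|^2-\|H(w)\|^2\le\lambda(2\nu-a).$$
By (2.2), $J_1^{-q}+J_2^{-q}\le3b$. For large $C_1$, therefore, $|\langle h,(I-\Pi)(f_{z_i}+\beta_i)\rangle|\le\lambda/4$. Since $|\tilde w_i-w_i|\le1$, the Cauchy–Schwarz inequality yields
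$$|\langle h,H(\tilde w)-H(w)\rangle|\le\lambda a/4+\sqrt{aQ}.$$
Combining these inequalities,
$$\begin{aligned}\|H(\tilde w)-h\|^2&\le\|H(w)-h\|^2+2\lambda\nu-\lambda a/2+2\sqrt{aQ}\\&\le\|H(w)-h\|^2+2\lambda\nu+2Q/\lambda.\end{aligned}$$
Also $\|H(w)-h\|\le CJ_2^{-q}+\sqrt{V'}$. With (A.7), this proves
$$\max_k\|\hat f_k-f_k\|^2\lesssim\psi_0+\psi_1. \tag{A.8}$$
Finally, $L_{\rm sub}\le2\max_k\|\hat f_k-f_k\|^2+8A$ and $\psi_1\le1/r$. □

*Proof of Corollary 3.1.* Theorems 3.1 and 3.2 give all the lower bounds, including the necessary conditions for exact recovery. Theorem 3.3 gives the second row and the sufficiency of those conditions. In the third row, $\psi_1\le\psi_0$ eventually, so exact recovery and (A.8) bound both curve losses.

For the first row, take $\hat g_i=P_{i,J}\mathbf y_i$ with $J=\lceil r^{1/(2q+1)}\rceil$. Lemma A.1 gives $EL_{\rm sub}\le Cb_*^2$.

Next apply optimal K-means with at most $\lfloor1/\gamma\rfloor$ centers to these fits, so that $n^{-1}\sum\|\hat c_{\hat z_i}-f_{z_i}\|^2\le4L_{\rm sub}$. Keep the centers of clusters with at least $\gamma^2n$ members. Each true group shares at least $\gamma^2n$ members with a retained cluster, and each retained cluster shares at least $\gamma^3n$ members with a true group. Hence $L_{\rm grp}\le4L_{\rm sub}/\gamma^3$. □

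### A.4. Proof of Proposition 3.2

Take
$$m=\lfloor(rb)^{2/(2q+1)}\rfloor,\qquad \alpha=\frac\kappa{rb^2},\qquad t=\frac{\kappa^2\sqrt m}{rb}.$$
Then $c\kappa^2m^{-q}\le t\le\kappa^2\min(m^{-q},b)$ and $t/\alpha=\kappa\sqrt m\,b$. Let $m'=C'm$, where the large integer $C'$ is chosen after $\kappa$. Let $g$ be the function of Section 4 with $m'$ bumps, all positive, of height $c_0m'^{-q}\le t$.

The true curves are $\pm f$, where $f=b+g$, and $\lceil n/2\rceil$ subjects have label $+1$. With $\omega$ uniform and $s_i$ as in Case 2, take the residuals
$$z_i(s_i-\alpha)\Big\{\frac{g_\omega(x_{ij})}\alpha-\frac{2f(x_{ij})}{1-\alpha}\Big\}.$$
They are centered, and by (A.2) their covariance is at most $C\kappa I$. As in Lemma A.2, some law satisfying (A2) produces them with probability $1/2$. Condition on this mixture component.

Assignment is by the sign of $\sum_jy_{ij}f(x_{ij})$, and it is correct if $s_i=0$. If $s_i=1$, it can be correct only when
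$$\Big|\sum_j(fg_\omega)(x_{ij})\Big|\ge\alpha\sum_jf(x_{ij})^2.$$
By (A.2) and Chebyshev's inequality, this has probability at most $4c_2\kappa^2$. Thus, with probability at least $1/2$, at most $4\alpha n$ subjects have $s_i=1$, and at most $16c_2\kappa^2\alpha n$ of them are assigned correctly. We work on this event.

A subject assigned to $+1$ has data on the curve $a_if-e_ig_\omega$, with the following coefficients.

| Subject | $a_i$ | $e_i$ |
|---|---|---|
| $s_i=0$ | $1+2\alpha/(1-\alpha)$ | $1$ |
| $s_i=1$, misassigned | $1$ | $(1-\alpha)/\alpha$ |
| $s_i=1$, correctly assigned | $-1$ | $-(1-\alpha)/\alpha$ |

For small $\kappa$, at least $n/4$ subjects are of the first type. The averages over the cluster then satisfy $|\bar a-1|\le C\alpha$ and $\bar e\ge1/8$, and the average of $|e_i|$ is at most $20$. By Lemma A.1, the cluster estimate $\hat f$ satisfies
$$\|\hat f-f+\bar eg_\omega\|\le C\alpha b+CJ^{-q}.$$
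Here $\alpha b=t/(\kappa\sqrt m)$, which is negligible relative to $t$ when $r_0$ is large.

If $J\ge m'/2$, the right side is at most $t/24$ for large $C'$. Since $t/\sqrt2\le\|g_\omega\|\le t$, we obtain $t/24\le\|\hat f-f\|\le21t$. For small $\kappa$, we also have $\|\hat f+f\|\ge b$.

If $J<m'/2$, at least half of the $m'$ cells have no knot in their interior. On those cells $\hat f$ is a polynomial of degree below $q$. Since $\phi$ is at positive $L_2$ distance from such polynomials, $\|\hat f\pm f\|\ge cm'^{-q}\ge ct$ for both signs.

In either case, $L_{\rm grp}\ge ct^2\ge c(rb)^{-4q/(2q+1)}$. □
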